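# Why Linear? Unrestricted Minimax Optimality under Permutation Invariance

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper removes the restriction to linear estimators from the minimax theory of experiments under permutation invariance. The designer may use any assignment mechanism and any estimator. First, for every permutation group and every class defined by invariant sums of squares, I show that the best linear scheme is minimax in finite samples up to a factor determined by a Dirichlet eigenvalue. The factor is sharp for every isotypic representation, and it is less than 12 for every transitive group. Second, under complete invariance, or with unrestricted block-specific effects, the best linear scheme is exactly minimax. Third, for many small blocks with a common average effect and imputable counterfactuals, I find the asymptotic minimax risk and attain it with a nonlinear estimator. For matched pairs, it divides the best linear risk by $\pi^2$.

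KEYWORDS: Experimental design, minimax risk, nonlinear estimation, Dirichlet eigenvalue

JEL classification codes: C13, C14, C90

## 1 Introduction

This paper asks how much a designer who guards against the worst case loses by using a linear estimator. Bai (2023) considers classes of potential outcomes that are invariant under a group $H$ of permutations of the units. He minimizes the worst-case mean squared error jointly over the assignment mechanism and a linear estimator. His Theorem 3.1 shows that the solution randomizes uniformly over $H$, and in his examples it uses differences in means with Neyman allocations. (Numbers refer to the version of October 2020.) Write $R_{\rm lin}$ for the value of that problem, and $R$ for its value when all estimators are allowed.

My first result is that, for every group and every sample size,
$$R_{\rm lin}/\kappa\le R\le R_{\rm lin}.$$
It covers all bounded classes defined by invariant sums of squares, as well as both of Bai's examples. The constant $\kappa$ depends only on how $H$ acts on the unit effects, and it cannot be improved. For an irreducible action of dimension $d$ it equals $(2j_{d/2-1}/d)^2$, where $j_\alpha$ is the first positive zero of the Bessel function of order $\alpha$. This is $\pi^2$ for $d=1$ and tends to one as $d$ grows.

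My second result is that both ends of the inequality occur in standard designs. Under complete invariance $R=R_{\rm lin}$, so Bai's Theorem 3.2 holds among all estimators. With many small blocks that share an average effect, linear estimators can lose the full factor $\kappa$. There I obtain the asymptotic minimax risk for any compact invariant set of unit effects with nonempty interior, provided counterfactuals can be imputed from the average effect.

Wu (1981), Li (1983), Hooper (1989), and Kallus (2018, 2021) justify randomization with the estimator either given or linear. Hull (2026) and Sudijono et al. (2026) solve the unrestricted problem for outcomes in a known interval, where nonlinearity affects only the second-order term. Their class is different from mine, in which the location of the outcomes is unknown. Kandiros et al. (2026) and Karwa and Airoldi (2026) study minimax rates under interference. To my knowledge, neither a sharp comparison for general groups nor a first-order gain over the best linear randomized scheme has been obtained before.

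Several ideas come from elsewhere. Donoho et al. (1990) and Donoho (1994) compare linear and nonlinear risks in Gaussian models without randomization, and my quadratic classes are analogues of the quadratically convex sets in the former paper. The spherical prior behind Theorem 3.1 follows the treatment of the sample mean by Bickel and Lehmann (1981). The link between least Fisher information and Dirichlet eigenfunctions appears in Huber (1974), Levit (1981), and Bickel (1981). The estimator in Theorem 3.2 follows the minimax variance principle of Huber (1964), with randomization supplying the symmetry, as in Maritz (1979).

Section 2 states the general bound. Section 3 finds optimal schemes and establishes sharpness. Section 4 lists open questions. Proofs are in Appendices A and B.

## 2 Near Optimality of Linear Schemes

There are $n$ units. An *array* is an element of $\mathbb R^{n\times2}$, with entries $w_i(a)$ for unit $i$ and arm $a\in\{0,1\}$. I treat arrays as Euclidean vectors, so $mm'$ is the operator $w\mapsto\langle m,w\rangle m$. The group $H$ permutes rows. The potential outcomes are
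$$W_i(a)=\mu_a+\ell_i(a)+m_i(a)+\epsilon_i(a).\tag{1}$$
Here $\mu\in\mathbb R^2$ is unrestricted, $\ell$ lies in a linear space $L$ of unbounded effects, and $m$ lies in a set $\mathcal M$. The errors are independent across units, have mean zero, and satisfy $\operatorname{Var}\epsilon_i(a)\le\sigma_i^2(a)$. These bounds may be zero, and $\Omega$ is the diagonal operator that contains them. The target is $\theta=\tau'\mu$ for a given $\tau\neq0$. The average treatment effect (ATE) corresponds to $\tau=(-1,1)'$.

An assignment $z\in\{0,1\}^n$ reveals $Y=A_zW$, where $(A_zW)_i=W_i(z_i)$. A *scheme* consists of a random seed $\omega$ independent of $W$, an assignment $z(\omega)$, and a measurable estimator $\delta(\omega,Y)$. It is *linear* if $\delta=\beta(\omega)'Y$. Define
$$R=\inf_{\text{schemes}}\ \sup_{\mu,\ell,m,\epsilon}E(\delta-\theta)^2,$$
and define $R_{\rm lin}$ by restricting the infimum to linear schemes.

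Let $\mathcal C_z$ be the set of arrays $c=A_z'\beta$ such that $\langle c,\mathbf 1\mu'+\ell\rangle=\tau'\mu$ for all $\mu\in\mathbb R^2$ and $\ell\in L$. Put $\mathcal C=\bigcup_z\mathcal C_z$.

**Assumption 2.1.** The sets $\mathcal C$ and $\mathcal M$ are nonempty, $\mathcal M$ is compact, and $L$, $\mathcal M$, and the variance bounds are $H$-invariant.

Writing $E_g$ for the average over $g\in H$, define
$$M(m)=E_g[(gm)(gm)'],\qquad \mathcal V=\operatorname{conv}\{M(m):m\in\mathcal M\},\qquad v(\Sigma)=\min_{c\in\mathcal C}\langle c,(\Sigma+\Omega)c\rangle .$$
Every element of $\mathcal V$ commutes with $H$. The function $v$ is upper semicontinuous, so it has a maximizer on $\mathcal V$. Let $\preceq$ denote the positive semidefinite order.

**Assumption 2.2.** For some maximizer $\Sigma^*$ of $v$ on $\mathcal V$, every array $m$ with $M(m)\preceq\Sigma^*$ belongs to $\mathcal M$.

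**Example 2.1** (Quadratic Classes). Call a compact $\mathcal M$ *quadratic* if it is defined by any family of inequalities $\langle m,Qm\rangle\le b_Q$, where each $Q\succeq0$ commutes with $H$. Bounds on the variance of each arm, on the variance of the treatment effects, and on the mean squares of an analysis of variance are of this form. Since $\langle m,Qm\rangle=\operatorname{tr}(QM(m))$, Assumption 2.2 holds. ■

**Example 2.2** (Bounded Unit Effects). Let $H$ permute freely within each of $B$ blocks of size at least two, and let $\theta$ be the ATE. Let $L$ consist of block effects common to both arms, and impose $|m_i(a)|\le K_a(b)$ in block $b$. This is class (17) of Bai (2023), and class (15) when $B=1$.

Put $K_b=K_0(b)+K_1(b)$, and let $t_b$ be the minimum of $\sigma_0^2/n_0+\sigma_1^2/n_1$ over allocations in block $b$. A weighted difference in means with these allocations has worst-case risk
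$$\textstyle\sum_b t_bw_b^2+\big(\sum_bK_b|w_b|\big)^2,\qquad \sum_bw_b=1.$$
(Equation (31) of the 2020 version omits the cross-products in the last term. I do not use it.) Let $w^*$ be a minimizer. The first-order conditions give $y_b\in[-K_b,K_b]$, with $y_bw_b^*=K_b|w_b^*|$, such that $w^*$ also minimizes $\sum t_bw_b^2+(\sum y_bw_b)^2$. Let $m^*\in\mathcal M$ be constant within blocks, with $m_i^*(1)-m_i^*(0)=y_b$. Then $v(m^*m^{*\prime})$ equals the displayed risk at $w^*$, so $\Sigma^*=m^*m^{*\prime}$ is a maximizer. The arrays with $M(m)\preceq\Sigma^*$ form the segment from $-m^*$ to $m^*$, so Assumption 2.2 holds. ■

I now define the constant. All representations are real and orthogonal. A representation is *isotypic* if it is a sum of copies of one irreducible representation. For isotypic $E\ne\{0\}$, let
$$\mathbb B(E)=\{u\in E:M(u)\preceq I\},\qquad \kappa(E)=\frac{4\lambda_1(\mathbb B(E))}{\dim E},\tag{2}$$
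where $\lambda_1$ is the first Dirichlet eigenvalue of $-\Delta$. The set $\mathbb B(E)$ is convex. It contains the unit ball, and it lies in the ball of radius $\sqrt{\dim E}$ because $\operatorname{tr}M(u)=|u|^2$. For general $E$, let $\kappa(E)$ be the maximum of (2) over its isotypic components, with $\kappa(\{0\})=1$.

**Theorem 2.1.** *Under Assumption 2.1, $R_{\rm lin}=\max_{\mathcal V}v$. Suppose Assumption 2.2 also holds, and let $E$ be any invariant subspace containing the range of $\Sigma^*$, for instance the span of $\mathcal M$. Then*
$$\frac{R_{\rm lin}}{\kappa(E)}\le R\le R_{\rm lin}.\tag{3}$$

The formula for $R_{\rm lin}$ is the dual form of Bai's Theorem 3.1. The new assertion is the lower bound in (3), which Theorem 3.4 shows to be sharp. The next theorem evaluates the constant.

**Theorem 2.2.** *Let $E$ consist of $r$ copies of an irreducible representation of dimension $d$. Let $e\in\{1,2,4\}$ be the dimension of the algebra of operators on one copy that commute with $H$.*

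*(a) If $r=1$, then $\kappa(E)=\kappa_d:=(2j_{d/2-1}/d)^2$.*

*(b) In general, with $\rho=(2+e(r-1))/d$,*
$$1\le\kappa(E)\le\big(\sqrt\rho+\sqrt{1+\rho}\big)^2 .$$

*Moreover, if $H$ is transitive on the units, then $\kappa(E)<12$ for every invariant subspace $E$ of $\mathbb R^{n\times2}$.*

**Remark 2.1.** The first values are $\kappa_1\approx9.87$, $\kappa_2\approx5.78$, and $\kappa_3\approx4.39$. The classical expansion of Bessel zeros shows that $\kappa_d-1$ is of exact order $d^{-2/3}$. ■

**Remark 2.2.** Suppose the units form a $p\times q$ grid, $H$ permutes its rows and columns, and $\mathcal M$ is a quadratic class in which each arm sums to zero. The relevant representations have dimensions $p-1$, $q-1$, and $(p-1)(q-1)$, each with $r\le2$. Hence $R_{\rm lin}/R\le1+O(\min(p,q)^{-1/2})$, uniformly over all such classes. No homogeneity of treatment effects is needed. ■

## 3 Optimal Unrestricted Schemes

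From now on $\theta$ is the ATE. I first give conditions under which linearity costs nothing. Let $H$ permute freely within each of $B$ blocks, and fix weights $p_b>0$ that sum to one. Let $L$ consist of the arrays that have a common row $\ell_b$ within each block and satisfy $\sum_bp_b\tau'\ell_b=0$. Each block then has its own unrestricted pair of means, and $\theta$ is the weighted average of the block effects. The case $B=1$ is complete invariance.

**Theorem 3.1.** *In this setting, suppose every block has at least three units and Assumptions 2.1–2.2 hold. Then $R=R_{\rm lin}$. A minimax scheme draws the treated counts from a fixed distribution, randomizes completely within blocks, and reports $\sum_bp_b(\bar Y_{1,b}-\bar Y_{0,b})$, where $\bar Y_{a,b}$ is the observed mean of arm $a$ in block $b$.*

**Remark 3.1.** For Example 2.2 with $B=1$, the theorem gives
$$R=(K_0+K_1)^2+\min_{n_0+n_1=n}(\sigma_0^2/n_0+\sigma_1^2/n_1).$$
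Now take a fixed population whose two arms have variances at most $s_0^2$ and $s_1^2$, with divisor $n-1$. The theorem and Neyman's variance formula give, for the sample ATE,
$$R=\min_{n_0+n_1=n}\frac{(n_0s_1+n_1s_0)^2}{n\,n_0n_1}.$$
Both minima occur at a Neyman allocation, up to rounding. ■

The answer changes when the blocks share an average effect. Suppose there are $B$ blocks of $k$ units. A group $H_0$ acts on each block, and $H=H_0^B$.

**Assumption 3.1.** We have $\Omega=0$, $L=L_0^B$, and $\mathcal M=\mathcal K^B$. Here $L_0$ and $F\neq\{0\}$ are $H_0$-invariant subspaces of $\mathbb R^{k\times2}$, and $\mathcal K\subset F$ is compact and invariant, with nonempty interior in $F$. In addition:

(i) $L_0$ contains the array of ones, and $F$ contains no nonzero $H_0$-fixed vector.

(ii) For each $z\in\{0,1\}^k$, the map $(\ell,m)\mapsto A_z(\ell+m)$ is a bijection from $L_0\times F$ to $\mathbb R^k$. Let $P_z:\mathbb R^k\to F$ be the second component of its inverse.

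(iii) The vectors $h_z=P_zz$ span $F$.

Condition (ii) says that the missing outcomes could be imputed if $\theta$ were known. If block $b$ receives assignment $z_b$, the designer can compute
$$X_b=P_{z_b}Y_b=\theta h_b+m_b,\qquad h_b=h_{z_b}.\tag{4}$$

Let $\mathcal T$ be the set of functions $\varphi$ in the Sobolev space $W^{1,2}(F)$ that vanish almost everywhere outside $\mathcal K$ and satisfy $\int\varphi^2=1$. For a distribution $\nu$ on $\{0,1\}^k$, put
$$N_\nu=\sum_z\nu(z)h_zh_z',\qquad\lambda(N)=\inf_{\varphi\in\mathcal T}\int\langle\nabla\varphi,N\nabla\varphi\rangle,\qquad \mathcal I^*=4\max_\nu\lambda(N_\nu).$$

Consider the following scheme, indexed by $\nu$, a vector field $\psi:F\to F$, and a number $\mathcal I>0$. Draw the $z_b$ independently from $\nu$, and compute
$$\tilde\theta=\frac{\sum_b\langle h_b,X_b\rangle}{\sum_b|h_b|^2},\qquad S(t)=\frac1B\sum_b\langle h_b,\psi(X_b-th_b)\rangle,\qquad\hat\theta=\tilde\theta+\frac{S(\tilde\theta)}{\max\{-S'(\tilde\theta),\mathcal I/2\}}.\tag{5}$$

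**Theorem 3.2.** *Suppose Assumption 3.1 holds. Then $R\ge1/(B\mathcal I^*)$ for every $B$. For every $\mathcal I\in(0,\mathcal I^*)$, there are an $H_0$-invariant $\nu$ and a smooth compactly supported $\psi$, neither depending on $B$, such that $\hat\theta$ has worst-case risk at most $1/(B\mathcal I)+O(B^{-3/2})$. Consequently,*
$$\lim_{B\to\infty}BR=1/\mathcal I^* .$$

**Remark 3.2.** An invariant $\nu$ is a mixture of complete randomizations over $H_0$. It makes $ES(\theta)=0$ for every $\psi$ and every choice of unit effects. The designer can therefore choose $\psi$ for variance alone. The proof takes $\psi=-2\nabla\log\varphi$ near $\mathcal K$, where $\varphi$ is a first eigenfunction on a slightly larger set. ■

The solution is explicit in the usual block design. Let $H_0$ contain all permutations of $k\ge2$ units, and let $L_0$ be spanned by the array of ones. Fix $s_0,s_1>0$. Let the unit effects in a block be $m_i(a)=s_au_i$, where
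$$\textstyle\sum_iu_i=0,\qquad\sum_iu_i^2\le k-1 .\tag{6}$$
Treatment effects are heterogeneous when $s_0\ne s_1$.

**Theorem 3.3.** *In this model,*
$$R_{\rm lin}=\min_{k_0+k_1=k}\frac{(k_0s_1+k_1s_0)^2}{n\,k_0k_1},\qquad\lim_{B\to\infty}\frac{R_{\rm lin}}{R}=\kappa_{k-1}.$$
*In (5) one may randomize completely within each block at the minimizing counts, which are a rounded Neyman allocation.*

**Remark 3.3** (Matched Pairs). For $k=2$, proportionality is unnecessary. Let the unit effects in arm $a$ of pair $b$ be $(t_{ba},-t_{ba})$, subject only to $|t_{ba}|\le K_a$ with $K_a>0$. This class contains (6) with $s_a=\sqrt2K_a$. Both the difference in means and (5) use only the treated-minus-control differences, which equal $\theta\pm(t_{b0}+t_{b1})$. These have the same possible laws in the two classes. Thus
$$R_{\rm lin}=\frac{(K_0+K_1)^2}{B},\qquad R\sim\frac{(K_0+K_1)^2}{\pi^2B}.$$
The score applied to a residual difference $x$ is a truncated multiple of $\tan(\pi x/(2K))$, with $K$ slightly above $K_0+K_1$. ■

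**Remark 3.4.** Assumption 2.2 cannot be dropped from Theorem 2.1. Replace the ball in (6) by a thin shell along its boundary. The proof of Theorem 3.3 gives the same $R_{\rm lin}$, and a limiting ratio of $4\lambda(I)/(k-1)$. This diverges as the shell becomes thinner. ■

Finally, the constant in Theorem 2.1 is attained for every representation.

**Theorem 3.4.** *Let $F$ be an isotypic representation of any finite group. There is a sequence of problems satisfying Assumptions 2.1–2.2, each with $\kappa(\operatorname{span}\mathcal M)=\kappa(F)$, along which $R_{\rm lin}/R\to\kappa(F)$. If $F$ is irreducible, the classes can be taken to be quadratic.*

## 4 Conclusion

Under permutation invariance, the largest possible cost of linearity is the constant (2). There is no cost under complete invariance, and little cost when the relevant representations have large dimension relative to their multiplicity. In small blocks with a common average effect, a nonlinear estimator can gain the whole factor.

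That gain relies on exact bounds for the unit effects. With additional noise, or with unrestricted heterogeneity in blocks larger than pairs, Theorem 2.1 still bounds the gain for quadratic classes, but I do not determine its exact value. Assignments that adapt to earlier outcomes are also outside the scope of the paper.

## Appendix A Proofs of Main Results

I use the following case of Sion's (1958) theorem. For a bilinear function on the product of two finite-dimensional convex sets, one of them compact, the infimum and supremum may be interchanged. I also use the fact that the first Dirichlet eigenfunction of a bounded connected open set is smooth, positive, and unique up to scale.

### A.1 Proof of Theorem 2.1

Since $\mu$ and $\ell$ are unbounded, a linear scheme with finite worst-case risk has $c=A_z'\beta\in\mathcal C$ almost surely. Such a $c$ uses one outcome per unit, so the worst-case risk is
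$$\sup_{m\in\mathcal M}E\langle c,m\rangle^2+E\langle c,\Omega c\rangle.$$
Averaging over the orbit of $m$ shows that this is at least $\sup_{\mathcal V}E\langle c,(\Sigma+\Omega)c\rangle\ge\max_{\mathcal V}v$.

Conversely, take a finitely supported law of $c$ on $\mathcal C$, and replace $c$ by $gc$ with $g$ uniform on $H$. The set $\mathcal C$ is invariant, and the new scheme has worst-case risk $\max_{\mathcal V}\operatorname{tr}(E[cc'](\Sigma+\Omega))$. Sion's theorem on $\operatorname{conv}\{cc':c\in\mathcal C\}\times\mathcal V$ gives $R_{\rm lin}\le\max_{\mathcal V}v$.

It remains to prove the lower bound in (3). Write $E=\bigoplus_jE_j$ for the isotypic decomposition. Draw $u_j\in E_j$ independently with density $\varphi_j^2$, where $\varphi_j$ is the normalized first eigenfunction of $\mathbb B(E_j)$. Put $u=\sum_ju_j$. By Schur's lemma, $M(u)=\bigoplus_jM(u_j)\preceq I$.

The operator $T=(\Sigma^*)^{1/2}$ commutes with $H$, so $M(Tu)=TM(u)T\preceq\Sigma^*$. Assumption 2.2 gives $Tu\in\mathcal M$. By Lemma B.2, the Fisher information of $u$ is $J=\bigoplus_j\kappa(E_j)I\preceq\kappa(E)I$, and $\kappa(E)\ge1$. Since $E$ contains the range of $T$, we have $TJ^{-1}T'\succeq\Sigma^*/\kappa(E)$. Lemma B.1 now yields
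$$R\ge v(\Sigma^*/\kappa(E))\ge v(\Sigma^*)/\kappa(E).\qquad\blacksquare$$

### A.2 Proof of Theorem 2.2

A symmetric operator that commutes with $H$ has invariant eigenspaces, so it is scalar on an irreducible representation. For $r=1$ this gives $M(u)=|u|^2I/d$. Then $\mathbb B(E)$ is the ball of radius $\sqrt d$, whose first eigenvalue is $j_{d/2-1}^2/d$. This proves (a).

The lower bound in (b) is in Lemma B.2. For the upper bound, put $D=dr$ and $x=\rho+\sqrt{\rho(1+\rho)}$. On the interior of $\mathbb B(E)$, define the operator $G=(I-M(u))^{-1}$ and the probability density
$$f(u)\propto\det(I-M(u))^{x/2}.$$
Since $G$ commutes with $H$,
$$\nabla\log f=-xGu,\qquad\langle u,Gu\rangle=\operatorname{tr}(G-I),\qquad|Gu|^2=\operatorname{tr}(G^2-G).\tag{7}$$

Each eigenvalue of $G$ is at least one and has multiplicity at least $d$. Hence $f\le C\|G\|^{-xd/2}$. Also $xd/2>\rho d\ge2$. It follows that $\sqrt f$, $fu$, $fGu$, and their first derivatives tend to zero at the boundary. Integrating the divergences of $fu$ and $fGu$ gives
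$$E_f\operatorname{tr}G=D(1+1/x),\qquad xE_f|Gu|^2=E_f\operatorname{div}(Gu).\tag{8}$$

The derivative of $G$ in direction $w$ is $G\,E_g[(gw)(gu)'+(gu)(gw)']\,G$. Summing over an orthonormal basis, we obtain
$$\operatorname{div}(Gu)=\operatorname{tr}G+E_g[\operatorname{tr}(Gg)\langle gu,Gu\rangle]+E_g\langle g^2Gu,Gu\rangle .$$

Let $\chi$ be the character of one irreducible copy. Splitting the eigenspaces of $G$ into copies shows that $\operatorname{tr}(Gg)=\chi(g)\operatorname{tr}G/d$. Counting invariant bilinear forms gives $E_g\chi(g)^2=e$. The invariant symmetric forms have dimension one, so $\frac12E_g[\chi(g)^2+\chi(g^2)]=1$.

The operators $E_g[\chi(g)g]$ and $E_g[g^2]$ are symmetric, commute with $H$, and preserve each copy. Taking traces on a copy shows that they equal $(e/d)I$ and $((2-e)/d)I$. Therefore
$$\operatorname{div}(Gu)=\operatorname{tr}G+\frac e{d^2}\operatorname{tr}G\,\langle u,Gu\rangle+\frac{2-e}d|Gu|^2\le\operatorname{tr}G+\rho|Gu|^2 .$$
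The inequality uses $\operatorname{tr}G\,\langle u,Gu\rangle\le D|Gu|^2$, which follows from (7) and $(\operatorname{tr}G)^2\le D\operatorname{tr}G^2$.

By (8), $(x-\rho)E_f|Gu|^2\le D(1+1/x)$. Using $\sqrt f$ in the Rayleigh quotient gives
$$\kappa(E)\le\frac{x^2E_f|Gu|^2}D\le\frac{x(x+1)}{x-\rho}=\big(\sqrt\rho+\sqrt{1+\rho}\big)^2 .$$

Finally, let $H$ be transitive. An equivariant map from $\mathbb R^n$ to an irreducible representation is determined by the image of one coordinate vector. The multiplicity in $\mathbb R^n$ is thus at most $d/e$, so $r\le2d/e$. If $d\ge2$, then $\rho\le5/2$ and (b) gives $\kappa\le6+\sqrt{35}<12$. If $d=1$, then $M(u)=uu'$ and $\mathbb B(E)$ is the unit ball in dimension $r\le2$. In that case $\kappa$ is $\pi^2$ or $2j_0^2<11.6$. ■

### A.3 Proof of Theorem 3.1

The set $\mathcal C_z$ is nonempty exactly when $z$ uses both arms in every block. Its elements have sum $p_b\tau_a$ over arm $a$ of block $b$. Averaging such an element over the stabilizer of $z$ gives the weights $c_z$ of the stated estimator. By convexity, this does not increase $\langle c,(\Sigma+\Omega)c\rangle$ for any $\Sigma\in\mathcal V$. There are finitely many $c_z$, so the argument in A.1 shows that a scheme of the stated form attains $R_{\rm lin}$.

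For the lower bound I construct a prior. Let $E_0$ be the space of arrays constant within blocks. Let $E_b$ be the space of arrays supported on block $b$ with centered columns. By Schur's lemma,
$$\Sigma^*=\Sigma_0\oplus\bigoplus_b(I_{n_b-1}\otimes S_b),$$
where $n_b$ is the block size and each $S_b\succeq0$ is a $2\times2$ matrix.

All $c\in\mathcal C$ have the same projection $\bar c$ on $E_0$. Put $m_0=\Sigma_0\bar c/\langle\bar c,\Sigma_0\bar c\rangle^{1/2}$, with $m_0=0$ if the denominator vanishes. Then $m_0m_0'\preceq\Sigma_0$ and $\langle\bar c,m_0\rangle^2=\langle\bar c,\Sigma_0\bar c\rangle$. Since $n_b\ge3$, there is $m_b\in E_b$ whose columns have Gram matrix $(n_b-1)S_b$.

Let $m=\xi m_0+\sum_bO_bm_b$. Here $\xi$ is a fair sign, $O_b$ is a uniform orthogonal transformation of the centered vectors in block $b$, and all are independent. Then $M(m)\preceq\Sigma^*$ always, so $m\in\mathcal M$. Add independent $\epsilon\sim N(0,\Omega)$ and write $U=m+\epsilon$. For all $c\in\mathcal C$,
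$$E\langle c,U\rangle^2=\langle c,(\Sigma^*+\Omega)c\rangle\ge R_{\rm lin}.\tag{9}$$
The means $x_b=\mu+\ell_b$ are unrestricted, and $\theta=\sum_bp_b\tau'x_b$. Draw $x$ uniformly from $Q_t=[-t,t]^{2B}$, independently of $U$.

Now fix the seed. If $z$ leaves an arm empty in block $b$, the Bayes risk is at least $p_b^2t^2/3$. Otherwise, let $\Pi$ project $\mathbb R^n$ onto the vectors constant on each arm of each block. The orthogonal map $I-2\Pi$ acts within blocks and negates each block indicator. Applied to both columns, it therefore preserves the law of $U$.

Let $\bar U_b(a)$ be the mean of $U_i(a)$ over arm $a$ of block $b$. The map
$$(x,U)\mapsto\big(x+2\bar U,\ (I-2\Pi)U\big)$$
preserves the product of Lebesgue measure and the law of $U$. It leaves $Y$ unchanged and adds $2\langle c_z,U\rangle$ to $\theta$. Since $\frac12[y^2+(y-2s)^2]\ge s^2$, every estimator has Bayes risk at least
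$$E\left[\langle c_z,U\rangle^2\,\frac{\operatorname{vol}(Q_t\cap(Q_t-2\bar U))}{\operatorname{vol}Q_t}\right].$$
Take the minimum over the finitely many $z$ and let $t\to\infty$. Dominated convergence and (9) give $R\ge R_{\rm lin}$. ■

### A.4 Proof of Theorem 3.2

*Lower bound.* For $\varphi\in\mathcal T$, put $J(\varphi)=4\int\nabla\varphi\nabla\varphi'$. Let $\mathcal J$ be the set of symmetric operators that dominate some $J(\varphi)$.

This set is convex. Indeed, $\varphi=(t\varphi_1^2+(1-t)\varphi_2^2)^{1/2}$ belongs to $\mathcal T$, and by Cauchy–Schwarz each directional derivative satisfies $(\partial\varphi)^2\le t(\partial\varphi_1)^2+(1-t)(\partial\varphi_2)^2$. Sion's theorem gives
$$\mathcal I^*=\max_\nu\inf_{J\in\mathcal J}\operatorname{tr}(N_\nu J)=\inf_{\varphi\in\mathcal T}\max_z\langle h_z,J(\varphi)h_z\rangle .$$
Draw the $m_b$ independently from $\varphi^2$, apply Lemmas B.1 and B.3, and optimize over $\varphi$. This gives $R\ge1/(B\mathcal I^*)$.

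*Choice of $\nu$.* Uniqueness in Assumption 3.1(ii) implies $h_{gz}=gh_z$. The function $\lambda$ is concave and invariant under conjugation by $H_0$, so some maximizing $\nu$ is invariant. Mix in a small multiple of the uniform distribution, and then condition on $h_z\neq0$, which can only scale $N_\nu$ up. The resulting $\nu$ is invariant, $N=N_\nu$ is positive definite by (iii), and $4\lambda(N)>\mathcal I$. Also $E_\nu h_z=0$ by (i).

*Choice of $\psi$.* Let $\mathcal K^\eta$ be the open $\eta$-neighborhood of $\mathcal K$. For small $\eta$, the first Dirichlet eigenvalue of $-\operatorname{div}(N\nabla)$ on $\mathcal K^\eta$ exceeds $\mathcal I/4$. Otherwise, by Rellich's theorem, normalized eigenfunctions would converge along a sequence $\eta\to0$, strongly in $L^2$ and weakly in $W^{1,2}$. The limit would lie in $\mathcal T$ and have energy at most $\mathcal I/4<\lambda(N)$, which is impossible.

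Fix such an $\eta$. On each of the finitely many components of $\mathcal K^\eta$, let $\varphi$ be a positive first eigenfunction. Let $\psi$ be $-2\nabla\log\varphi$ times a smooth cutoff that equals one near $\mathcal K$ and has compact support in $\mathcal K^\eta$. On $\mathcal K$,
$$2\operatorname{tr}(N\nabla\psi)-\langle\psi,N\psi\rangle=-\frac{4\operatorname{tr}(N\nabla^2\varphi)}\varphi\ge\mathcal I.\tag{10}$$

*Risk.* Fix $m_1,\dots,m_B\in\mathcal K$. All bounds below are uniform in these vectors and in $\mu$ and $\ell$. By (4) and $Eh_b=0$,
$$a:=-ES'(\theta)=\frac1B\sum_b\operatorname{tr}(N\nabla\psi(m_b)),\qquad w:=B\,ES(\theta)^2=\frac1B\sum_b\langle\psi(m_b),N\psi(m_b)\rangle .$$
By (10), $2a-w\ge\mathcal I$. Hence $a\ge\mathcal I/2$ and $a^2\ge(2a-w)w\ge\mathcal Iw$.

Put $\Delta=\tilde\theta-\theta$, $a_1=-S'(\tilde\theta)$, and $a_2=\max\{a_1,\mathcal I/2\}$. Each of $S(\theta)$, $S'(\theta)+a$, and $B^{-1}\sum_b\langle h_b,m_b\rangle$ is an average of independent bounded variables with mean zero. Each therefore has $L^4$ norm $O(B^{-1/2})$. Moreover, $|h_b|$ is bounded away from zero, $S''$ is bounded, and $|a_2-a|\le|a_1-a|$. So $\Delta$, $a_1-a$, and $a_2-a$ also have $L^4$ norm $O(B^{-1/2})$.

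Taylor's theorem gives $S(\tilde\theta)=S(\theta)-a_1\Delta+O(\Delta^2)$. Thus
$$\hat\theta-\theta=\frac{S(\theta)}a+S(\theta)\Big(\frac1{a_2}-\frac1a\Big)+\Delta\,\frac{a_2-a_1}{a_2}+O(\Delta^2).$$
The last three terms have $L^2$ norm $O(B^{-1})$. The risk is therefore $w/(Ba^2)+O(B^{-3/2})$, and $w/a^2\le1/\mathcal I$. ■

### A.5 Proof of Theorem 3.3

Rescale the outcomes so that $s_0^2+s_1^2=1$. Then $u\mapsto(s_0u,s_1u)$ identifies the centered vectors isometrically with $F$, which is irreducible of dimension $d=k-1$.

For any $y\in\mathbb R^k$, the equations $\gamma+s_{z_i}u_i=y_i$ and $\sum_iu_i=0$ have a unique solution $(\gamma,u)$. Take $y=z$, with $k_1$ treated and $k_0$ untreated units. The solution is
$$h_z=\frac{kz-k_1\mathbf 1}{k_0s_1+k_1s_0},\qquad|h_z|^2=\frac{kk_0k_1}{(k_0s_1+k_1s_0)^2}.$$
So Assumption 3.1 holds. Let $q=\max_z|h_z|^2$. As a function of $k_1/k_0$, the squared norm increases up to $s_1/s_0$ and then decreases.

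Every invariant $\nu$ has $N_\nu=E_\nu|h_z|^2I/d$. Complete randomization at the best counts gives the largest such operator, $qI/d$. It is positive definite, so no perturbation of $\nu$ is needed in A.4. Hence $\mathcal I^*=4q\lambda(I)/d=q\kappa_d$.

Under this design, the linear estimator $\tilde\theta$ has risk $\sum_b|m_b|^2/(B^2qd)\le1/(Bq)$. Conversely, $M(m)$ is the identity on $F^B$ when every $|m_b|^2=d$. Lemma B.3 with $J=I$ then gives $R_{\rm lin}\ge1/(Bq)$. Thus $R_{\rm lin}=1/(Bq)$, and Theorem 3.2 gives the limit. ■

### A.6 Proof of Theorem 3.4

Call the group $H_0$. If it acts trivially, replace it by the group of order two acting by $\pm I$, which leaves $\mathbb B(F)$ unchanged. We may thus assume that $F$ has no nonzero fixed vector. Put $D=\dim F$.

Realize $F$ as a subspace $F_1$ of a multiple $\mathbb R^k$ of the regular representation, with orthogonal projection $P$. Take
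$$F=\{(x,x):x\in F_1\},\qquad L_0=\{(x,x):x\perp F_1\}.$$
Conditions (i)–(iii) of Assumption 3.1 hold, with $h_z=(Pz,Pz)$.

Choose $\nu$ to maximize $\log\det N_\nu$. By concavity it can be taken invariant, so $N=N_\nu$ commutes with $H_0$. Differentiating toward a point mass, as in Kiefer and Wolfowitz (1960), gives
$$\langle h_z,N^{-1}h_z\rangle\le D\quad\text{for all }z.\tag{11}$$
Equality holds on the support of $\nu$, because the left side has mean $D$. Define
$$\mathcal K=N^{1/2}\mathbb B(F)\cup\{h_z:z\in\{0,1\}^k\}.$$
Every $m\in\mathcal K$ satisfies $\langle m,N^{-1}m\rangle\le D$. If $F$ is irreducible, $\mathcal K$ equals this ellipsoid, so $\mathcal M=\mathcal K^B$ is quadratic.

With $z_b$ drawn independently from $\nu$, the linear estimator $(BD)^{-1}\sum_b\langle h_b,N^{-1}X_b\rangle$ has risk
$$(BD)^{-2}\sum_b\langle m_b,N^{-1}m_b\rangle\le\frac1{BD}.$$
The operator $\Sigma^*=\bigoplus_bN$ is the expectation of $M((h_1,\dots,h_B))$, so it lies in $\mathcal V$. By (11) and Lemma B.3, $v(\Sigma^*)\ge1/(BD)$. Hence $\Sigma^*$ is a maximizer and $R_{\rm lin}=1/(BD)$.

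If $M(m)\preceq\Sigma^*$, then each $m_b$ lies in $N^{1/2}\mathbb B(F)$. So Assumption 2.2 holds. Each factor of $H_0^B$ acts without nonzero fixed vectors on its own copy of $F$, and trivially on the others. The isotypic components of $F^B$ are therefore these copies, and $\kappa(F^B)=\kappa(F)$.

Finally, finitely many points do not affect $\mathcal T$. On a convex body, the Sobolev functions that vanish outside it are those with zero boundary values. The substitution $m=N^{1/2}u$ thus gives $\lambda(N)=\lambda_1(\mathbb B(F))$, so $\mathcal I^*\ge\kappa(F)D$. Theorem 3.2 yields $\lim R_{\rm lin}/R\ge\kappa(F)$, and Theorem 2.1 gives the reverse inequality. ■

## Appendix B Auxiliary Results

The first lemma is a version of the van Trees inequality (see Gill and Levit, 1995) that allows noiseless observations.

**Lemma B.1.** *Let $\varphi\in W^{1,2}$ have compact support in a Euclidean space, with $\int\varphi^2=1$, and put $J=4\int\nabla\varphi\nabla\varphi'$. Let $T$ be a linear map such that $Tu\in\mathcal M$ almost surely when $u$ has density $\varphi^2$. Then $R\ge v(TJ^{-1}T')$.*

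*Proof of Lemma B.1.* Compact support makes $J$ positive definite. Write $x=(\mu,\ell)$, $\Lambda x=\mathbf 1\mu'+\ell$, and $\theta(x)=\tau'\mu$. Draw $x\sim N(0,t^2I)$, $u\sim\varphi^2$, and $\xi\sim N(0,I)$ independently, and let $f^2$ be their joint density. Put $W=\Lambda x+Tu+\Omega^{1/2}\xi$.

Fix the seed, and hence $z$ and $\delta$. Suppose the direction $\eta=(\eta_x,\eta_u,\eta_\xi)$ satisfies
$$A_z(\Lambda\eta_x+T\eta_u+\Omega^{1/2}\eta_\xi)=0.\tag{12}$$
Then $\delta$ is constant on each line parallel to $\eta$. On almost every such line, $f$ is absolutely continuous and has either compact support or Gaussian decay. If the Bayes risk is finite, integration by parts along these lines gives $\theta(\eta_x)=2\int(\delta-\theta)f\,\partial_\eta f$. By Cauchy–Schwarz,
$$E(\delta-\theta)^2\ge\frac{\theta(\eta_x)^2}{|\eta_x|^2/t^2+\langle\eta_u,J\eta_u\rangle+|\eta_\xi|^2}.\tag{13}$$

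If $\mathcal C_z$ is empty, there is $\eta_x$ with $A_z\Lambda\eta_x=0$ and $\theta(\eta_x)=1$. Taking $\eta_u=0$ and $\eta_\xi=0$, the bound (13) diverges as $t\to\infty$.

Otherwise, put $\Gamma=TJ^{-1}T'+\Omega$. Let $c$ minimize $\langle c,\Gamma c\rangle$ on $\mathcal C_z$, with value $v_z$. We may assume $v_z>0$. The first-order condition says that $\beta'A_z\Gamma c=0$ whenever $\beta'A_z\Lambda=0$. So $A_z\Gamma c=A_z\Lambda\eta_x$ for some $\eta_x$. Since $c\in\mathcal C_z$,
$$\theta(\eta_x)=\langle c,\Lambda\eta_x\rangle=\langle c,\Gamma c\rangle=v_z.$$
Take $\eta_u=-J^{-1}T'c$ and $\eta_\xi=-\Omega^{1/2}c$. Then (12) holds, and the bound (13) equals $v_z^2/(v_z+|\eta_x|^2/t^2)$, which tends to $v_z$.

The prior does not depend on $z$, and the bounds do not depend on $\delta$. Average over the seed, take the minimum over the finitely many $z$, and let $t\to\infty$. ■

**Lemma B.2.** *Let $E$ be isotypic, and let $\varphi$ be the normalized first eigenfunction of $\mathbb B(E)$. Then $J=4\int\nabla\varphi\nabla\varphi'$ equals $\kappa(E)I$, and $\kappa(E)\ge1$.*

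*Proof of Lemma B.2.* The body $\mathbb B(E)$ is preserved by $H$ and by every orthogonal map that commutes with $H$. By uniqueness, $\varphi$ is invariant under all these maps, so $J$ commutes with them. In particular, the eigenspaces of $J$ are $H$-invariant.

Suppose $J$ has two distinct eigenvalues, and choose an irreducible subspace in each eigenspace. These subspaces are orthogonal and isomorphic. An equivariant isometry between them gives an orthogonal map that swaps them and fixes their orthogonal complement. That map commutes with $H$ but not with $J$, a contradiction. So $J$ is scalar, and $\operatorname{tr}J=4\lambda_1(\mathbb B(E))$ identifies the scalar.

With $D=\dim E$, integration by parts gives $D=-2\int\varphi\langle u,\nabla\varphi\rangle$. Since $|u|^2\le D$ on $\mathbb B(E)$, Cauchy–Schwarz yields $D^2\le D\operatorname{tr}J=D^2\kappa(E)$. ■

**Lemma B.3.** *Suppose Assumption 3.1 holds, and let $J$ be positive definite on $F$. Let $\Sigma=\bigoplus_bJ^{-1}$ on $F^B$, extended by zero. Then*
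$$v(\Sigma)\ge\frac1{B\max_z\langle h_z,Jh_z\rangle}.$$

*Proof of Lemma B.3.* Let $c\in\mathcal C$ have blocks $c_b=A_{z_b}'\beta_b$. Then $c_b\perp L_0$, and taking $\mu=(0,1)'$ gives $\sum_b\beta_b'z_b=1$. By definition, $z_b=A_{z_b}(\ell_b+h_b)$ for some $\ell_b\in L_0$. Hence $\sum_b\langle c_b,h_b\rangle=1$. Cauchy–Schwarz gives $1\le\langle c,\Sigma c\rangle\sum_b\langle h_b,Jh_b\rangle$. ■
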